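\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Static Mistuning Is Universal for Robust Size-Independent Stability
Margins on Networks of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which large vehicle formations can be given a stability margin that does
not shrink with the number of vehicles $N$, and by which controllers. The
vehicles are double integrators that sense relative positions, distances or
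bearings, and the analysis is linear. A controller may be any nearest-neighbor
linear law of bounded order and gain, including heterogeneous and dynamic ones.
Its margin is called robust if it survives all errors in the local velocity gains
that lie below a tolerance independent of $N$.

\smallskip
For information graphs of subexponential growth we prove a converse to the
mistuning method. If any such controller has a robust size-independent margin,
then so does a static law obtained by mistuning the proportional gains. A linear
matrix inequality characterizes the formations for which this happens. If the
formation is also locally rigid, the criterion is geometric: the reference
vehicles must pin all trivial motions inside a region of bounded size. When they
do, an arbitrarily small mistuning suffices. When they do not, no controller in
the class succeeds.

\smallskip
With distance or bearing sensing the margin can have a price. In a platoon of
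bounded width led from one end, every controller with a robust size-independent
margin has disturbance gain at least $\exp(cN^{1/3})$ for some gain error within
its tolerance.
\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}

We study a large group of vehicles that must hold a prescribed geometry while
following reference vehicles. Each vehicle takes relative measurements of its
neighbors in an information graph. The asymptotic rate at which errors decay is
the \emph{stability margin}, the distance from the closed-loop spectrum to the
imaginary axis.

Hao, Barooah and Mehta~\cite{HBM} showed that on a $D$-dimensional square lattice
the margin under symmetric gains is of order $N^{-2/D}$. They also showed that a
small front-back asymmetry of the gains, called \emph{mistuning}, improves this
law. They left open the treatment of other graphs and the analysis of
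disturbances, and they argued informally that dynamic compensators would behave
much like static gains. Behind these points lies one question: which formations
admit a margin independent of their size, and does it ever take more than
mistuning to obtain it? We answer this question for margins that are robust to
small gain errors, on graphs of subexponential growth.

\subsection{Related literature}

Mistuning was proposed for platoons in~\cite{BMH}. The analyses
in~\cite{BMH,HBM} are perturbative. Hao and Barooah~\cite{HB} later proved that a
fixed asymmetry keeps the margin on a lattice bounded away from zero, and
in~\cite{HB2} they applied the idea to consensus on geometric graphs. The
mechanism is an exponential change of coordinates. It also appears as the
imaginary gauge transformation of Hatano and Nelson~\cite{HN} and in biased
random walks~\cite{ABKLP}. The formation results are sufficient conditions for
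particular laws, and they use relative position sensing, which decouples the
spatial coordinates.

Distance and bearing sensing couple the coordinates and destroy the positivity
that underlies the scalar theory. Stabilization of a fixed rigid formation is
well understood~\cite{KBF,AYFH,ZZ}, and gains for a fixed directed formation can
be selected by semidefinite programming~\cite{TZDS}. We know of no earlier
characterization of the formations whose margin can be made uniform in $N$.

A good margin does not imply good transients. Homogeneous asymmetric platoons
with two integrators in the loop amplify signals
exponentially~\cite{TVS,HMHS}, as predecessor following does~\cite{SPH}.

Our converse is related to the structured singular value, which is bounded above
by a diagonally scaled norm~\cite{PD}. That bound is exact for slowly
time-varying uncertainty~\cite{PT}, but for constant uncertainty it can be
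arbitrarily conservative as the dimension grows~\cite{Treil}. We derive a diagonal
scaling with dimension-free constants from robustness to constant real errors.
The proof combines three known ideas: Tannenbaum's conformal treatment of gain
margins~\cite{Tan}, Rump's lower bound in terms of cycle
products~\cite{Rump1,Rump2}, and the principle of Penrose and Lebowitz~\cite{PL}
that analyticity yields spatial decay.

\subsection{Contributions of this paper}

All of our results concern linear nearest-neighbor controllers of bounded order
and gain, and margins that persist under small errors in the local velocity gains.

First, we show that static mistuning is universal on graphs of subexponential
growth. If any controller in the class has a robust size-independent margin, then
a static law determined by one positive weight per vehicle has one too. The search
over heterogeneous dynamic controllers thus reduces to a convex problem in $N$
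weights.

Second, we solve this problem for locally rigid formations on such graphs. The
answer depends only on the placement of the references. Either an arbitrarily
small mistuning gives a robust size-independent margin, or no controller in the
class does.

Third, we show that in a distance- or bearing-based platoon of bounded width led
from one end, such a margin forces a worst-case disturbance gain that exceeds
every power of $N$. This holds even when vehicles measure their own velocities.

Section~\ref{sec:results} states the problem and the results.
Section~\ref{sec:structure} describes the structure of a robust closed loop.
Section~\ref{sec:design} proves the first two results, and
Section~\ref{sec:dist} the third. Section~\ref{sec:disc} discusses their scope.

%======================================================================
\section{Problem statement and main results}\label{sec:results}

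\subsection{Problem statement}

There are $N$ real vehicles in $\R^{D_s}$. Vehicle $x$ has desired position $q_x$
in a frame that moves with the references, and position error $p_x$. Reference
vehicles have zero error.

\begin{definition}
The \emph{information graph} is a connected undirected graph on the real vehicles,
with graph distance $d$ and closed balls $\Ball(x,r)$. A \emph{link} is either an
edge of this graph or a \emph{reference link} from a real vehicle to a reference.
A link $e$ between $x$ and $y$ provides the measurement
\[
 (Rp)_e=P_e(p_x-p_y),\qquad \|P_e\|\le 1 .
\]
Each real vehicle has at most $J$ links, and $|q_x-q_y|\le1$ on every edge.
\end{definition}

Let $\hat q_e$ be the unit vector along $q_x-q_y$. Relative position sensing is
$P_e=I$. Linearized distance sensing is $P_e=\hat q_e^{T}$, and linearized bearing
sensing is, up to normalization, $P_e=I-\hat q_e\hat q_e^{T}$.

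Each vehicle has a vector $z_x\in\R^m$, which consists of $p_x$ followed by
$m-D_s$ controller states. Letters $a,b$ denote scalar coordinates of $z$, and
$d(a,b)$ is the distance between their vehicles. A matrix $E$ is \emph{local} if
$E_{ab}=0$ whenever $d(a,b)>1$. We write $|E|=\max_{a,b}|E_{ab}|$, and $\rho$ for
the spectral radius.

\begin{definition}\label{def:controller}
A \emph{local controller} of order $m$ and gain $\kappa$ is one whose closed loop,
with disturbance $f$, has the form
\begin{equation}\label{eq:loop}
 \ddot z+B\dot z+Kz=f ,
\end{equation}
where $B,K$ are real and local, $|B|,|K|\le\kappa$, and positions enter only
through the measurements:
\begin{equation}\label{eq:relative}
 \big(K(p,0)\big)_x=\sum_{e\ni x}F_{x,e}(Rp)_e,\qquad \|F_{x,e}\|\le\kappa .
\end{equation}
Its transfer matrix is $G(s)=(s^2I+sB+K)^{-1}$.
\end{definition}

No sign, symmetry or homogeneity is imposed. Absolute and relative velocity
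feedback are both allowed, and neighbors may exchange controller states.

\begin{definition}\label{def:robust}
Let $\lambda,\eta\in(0,1]$. A local controller is \emph{$(\lambda,\eta)$-robust}
if, for every real local $E$ with $|E|\le\eta$, all closed-loop eigenvalues have
real part at most $-\lambda$ when $B$ is replaced by $B+E$.

A family of formations with common $D_s$ and $J$ \emph{admits a robust
size-independent margin} if there are $m,\kappa,\lambda,\eta$ such that every
member has a $(\lambda,\eta)$-robust local controller of order $m$ and gain
$\kappa$.
\end{definition}

The errors $E$ are real and constant. They do not act on positions, so they
respect the relative nature of the sensing.

\begin{assumption}[Subexponential growth]\label{as:growth}
For each $\theta>0$, the quantity
$\Sigma(\theta)=\max_x\sum_y e^{-\theta d(x,y)}$ is bounded over the family.
\end{assumption}

If balls of radius $r\ge1$ contain $O(r^D)$ vehicles, as in a lattice, then
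$\Sigma(\theta)=O(\theta^{-D})$ for $\theta\le 1$. With $D=D_s$, this applies
whenever the vehicles keep a minimum separation and have a bounded sensing range.

We now define the static designs. An \emph{$\eps$-weight} is a positive function
$w$ on the real vehicles with $|\log w_x-\log w_y|\le\eps$ on every edge. Put
$w_e=\min(w_x,w_y)$ on an edge, and $w_e=w_x$ on a reference link at $x$. The
\emph{mistuned law} with nominal gains $k_0,b_0>0$ is
\begin{equation}\label{eq:law}
 \ddot p_x=-\sum_{e=\{x,y\}}k_{x,e}\,P_e^TP_e(p_x-p_y)-b_0\dot p_x,
 \qquad k_{x,e}=k_0\frac{w_e}{w_x}.
\end{equation}
The gains follow the Metropolis rule and lie in $[k_0e^{-\eps},k_0]$. This is a
local controller of order $D_s$ and gain $\max(b_0,Jk_0)$. Define
\begin{equation}\label{eq:Lambda}
 \Lambda(\eps)=\max_{\eps\text{-weights }w}\ \min_{p\ne0}\
 \frac{\sum_e w_e|(Rp)_e|^2}{\sum_x w_x|p_x|^2}.
\end{equation}
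This number depends only on the formation and its sensors. In particular,
$\Lambda(0)$ is the least eigenvalue of $R^TR$.

\begin{remark}
For given $\eps$ and $t$, deciding whether $\Lambda(\eps)\ge t$ is a semidefinite
feasibility problem. Treat the $w_e$ as additional variables with $w_e\le w_x$ for
$x\in e$. Require $w_x\ge1$, $w_x\le e^{\eps}w_y$ for neighbors, and
$R^T\mathrm{diag}(w_e)R\succeq t\,\mathrm{diag}(w_x)$.
\end{remark}

\subsection{Main result I: Universality of static mistuning}

\begin{theorem}\label{thm:universal}
Statements (a) and (b) hold for every formation.
\begin{enumerate}
\item[(a)] If $\Lambda=\Lambda(\eps)>0$, the mistuned law with a maximizing weight
is $(\lambda,\eta)$-robust whenever
\[
 \lambda\le\frac{b_0k_0\Lambda}{6k_0\Lambda+18b_0^2},\qquad
 \eta\le\frac{b_0e^{-\eps/2}}{2D_s(J+1)} .
\]
\item[(b)] If some local controller of order $m$ and gain $\kappa$ is
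$(\lambda,\eta)$-robust, then
\[
 \Lambda(\eps)\ge\frac{c\,\lambda^4\eta^2}{\Sigma(c\lambda)^2}
 \qquad\text{for}\qquad \eps=\frac C\lambda\log\frac{2}{\lambda\eta},
\]
where $c,C>0$ depend only on $m,\kappa,J$.
\end{enumerate}
Hence, under Assumption~\ref{as:growth}, a family admits a robust size-independent
margin if and only if $\Lambda(\eps)$ is bounded away from zero over the family
for some fixed $\eps$. In that case the static law~\eqref{eq:law} provides one.
\end{theorem}

The first step of the proof also shows that the asymmetry must be placed in $K$,
however $B$ is chosen.

\begin{corollary}\label{cor:sym}
Consider a $(\lambda,\eta)$-robust local controller on any information graph. If
$K$ is symmetric, then $\lambda\eta\le C\sqrt{\Lambda(0)}$, where $C$ depends only
on $\kappa$ and $J$. If $m=D_s$ and $K=R^T\mathrm{diag}(k_e)R$ with
$0\le k_e\le\kappa$, then $\lambda\eta\le\kappa\Lambda(0)$.
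\end{corollary}

On the square lattices of~\cite{HBM}, $\Lambda(0)$ is of order $N^{-2/D}$. With
symmetric proportional gains and a fixed tolerance, no choice of velocity gains
improves that order.

\subsection{Main result II: Arbitrarily small mistuning of locally rigid formations}

Fix a linear space $\mathcal T$ of affine maps of $\R^{D_s}$, the \emph{trivial
motions}, such that $P_e(\tau(q_x)-\tau(q_y))=0$ for all $\tau\in\mathcal T$ and
all edges. For position sensing these are the translations. Distance sensing adds
the infinitesimal rotations, and bearing sensing adds the dilations. Put
$\|\tau\|_x=|\tau(q_x)|+\|\nabla\tau\|$, so that
\begin{equation}\label{eq:affine}
 |\tau(q_y)|\le(1+d(x,y))\,\|\tau\|_x .
\end{equation}

\begin{definition}\label{def:rigid}
A family is \emph{locally rigid} if there are $r_0,r_1,C_0$ such that the
following hold at every vehicle $x$ of every member.
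\begin{enumerate}
\item[(R1)] $\|\tau\|_x\le C_0\max_{y\in\Ball(x,r_0)}|\tau(q_y)|$ for all
$\tau\in\mathcal T$.
\item[(R2)] For every $p$ there is $\tau_x\in\mathcal T$ with
$|p_y-\tau_x(q_y)|\le C_0\sigma_x$ on $\Ball(x,r_0+1)$. Here $\sigma_x^2$ is the
sum of $|(Rp)_e|^2$ over the links that meet $\Ball(x,r_1)$.
\end{enumerate}
The family is \emph{locally pinned} if there is $r_2\ge1$ such that every member
has a vehicle $o$ with
\begin{equation}\label{eq:pin}
 \sum_{x\in\Ball(o,r_2)}\ \sum_{\text{reference links }e\ni x}
 |P_e\tau(q_x)|^2\ \ge\ \frac{\|\tau\|_o^2}{r_2}
 \qquad\text{for all }\tau\in\mathcal T .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:rigid}
For a locally rigid family that satisfies Assumption~\ref{as:growth}, the
following are equivalent.
\begin{enumerate}
\item[(i)] The family admits a robust size-independent margin.
\item[(ii)] The family is locally pinned.
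\item[(iii)] For every $\eps\in(0,1]$, the mistuned law with a suitable
$\eps$-weight has a robust size-independent margin.
\end{enumerate}
In that case one may take $w_x=e^{-\eps d(x,o)}$, and
$\Lambda(\eps)\ge c\,\eps^3/\Sigma(\eps/4)$ with $c>0$ independent of $N$ and
$\eps$.
\end{theorem}

With position sensing, (R1) and (R2) always hold, and one reference link
gives~\eqref{eq:pin}. The size-independent margin of~\cite{HB} therefore extends
to all graphs of subexponential growth. With distance sensing, the placement of
the references is decisive.

\begin{example}\label{ex:strip}
Place vehicles at the vertices of a long planar strip of equilateral triangles and
measure the side lengths. This family is locally rigid. If the first two vertices
are references, their three links pin all rigid motions, and any fixed
$\eps>0$ suffices for a robust size-independent margin. Now let the first and the
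last vertex be the references. The formation is still rigid, and symmetric control
still stabilizes it. But for large $N$ a bounded ball has links to at most one
reference, and a rotation about that reference violates~\eqref{eq:pin}. No local
controllers of bounded order and gain then have a robust size-independent margin.
\end{example}

\subsection{Main result III: Disturbance propagation in platoons}

\begin{definition}\label{def:platoon}
Fix a vehicle $o$, and let $V_j=\{x:d(x,o)=j\}$, $0\le j\le n$, be the nonempty
layers. The formation is a \emph{platoon of width $W$} if every layer has
$d$-diameter at most $W$, all reference links are in layers $j\le W$, and
$|q_x-q_y|\ge d(x,y)/W-W$ for all $x,y$.
\end{definition}

\begin{theorem}\label{thm:price}
Consider a platoon of width $W$ with distance or bearing sensing in dimension
$D_s\ge2$, and a $(\lambda,\eta)$-robust local controller of order $m$ and gain
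$\kappa$. There are $c>0$ and $N_0$, depending only on
$m,\kappa,J,W,\lambda,\eta$, with the following property. If $N\ge N_0$, then for
some real $E$ with $|E|\le\eta$, which couples only coordinates of the same
vehicle, the closed loop with $B+E$ has $H_\infty$ norm from $f$ to $p$ at least
$\exp(cN^{1/3})$.
\end{theorem}

For a static controller, $f$ is simply the vector of disturbance forces. The first
case of Example~\ref{ex:strip} satisfies the hypotheses.

%======================================================================
\section{Closed-loop dynamics: a robust margin forces an exponential weight}
\label{sec:structure}

In this section the controller is $(\lambda,\eta)$-robust, and $c,C$ depend only
on $m,\kappa,J$. Neither~\eqref{eq:relative} nor Assumption~\ref{as:growth} is
used.

\begin{theorem}\label{thm:gauge}
There are $\Gamma=C/(\lambda^2\eta)\ge e$, $\theta=c\lambda$ and a real function
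$\phi$ on the vehicles with the following properties. For neighbors $x,y$,
\begin{equation}\label{eq:lip}
 |\phi(x)-\phi(y)|\le \frac C\lambda\log\Gamma .
\end{equation}
If $a$ is a coordinate of $x$, and $b$ is a coordinate of $y$ or of a neighbor of
$y$, then
\begin{equation}\label{eq:gauge}
 |G(0)_{ab}|\le\Gamma\,e^{\phi(x)-\phi(y)-\theta d(a,b)} .
\end{equation}
\end{theorem}

Individual entries of $G$ may be exponentially large in $N$, so we do not estimate
them directly. We estimate their products around closed chains, in which the
weight cancels, and construct $\phi$ afterwards.

\subsection{From real errors to complex errors}

\begin{lemma}\label{lem:schwarz}
For $\re s>-\lambda$, put
$\beta(s)=|s+2\lambda|\big/\big(2\lambda(\lambda+\re s)\big)$. Then
\begin{align}
 \rho(G(s)E)&\le\beta(s) &&\text{for real local $E$ with $|E|\le\eta$},
 \label{eq:real}\\
 \rho(G(s)\Delta)&\le2\beta(s)/\eta
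 &&\text{for complex local $\Delta$ with $|\Delta|\le1$}.\label{eq:complex}
\end{align}
\end{lemma}

\begin{proof}
We use the identity $\rho(A)=\limsup_k|\tr A^k|^{1/k}$. Let $X(s)=sG(s)E$. By
robustness, $I+tX(s)$ is invertible for $t\in[-1,1]$ and $\re s>-\lambda$. The
spectrum of $X(s)$ therefore lies in
$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. Let $h$ be the
conformal map of $\Omega$ onto the unit disc whose inverse is
$\zeta\mapsto2\zeta/(1+\zeta^2)$.

The matrix $h(X(s))$, defined by the Cauchy integral, is analytic in $s$ and
vanishes at $s=0$. Thus $\tr h(X(s))^k$ is bounded by $mN$ on the half-plane and
has a zero of order at least $k$ at the origin. The map $s\mapsto s/(s+2\lambda)$
sends the half-plane onto the unit disc, so the Schwarz lemma gives
\[
 |\tr h(X(s))^k|\le mNr^k,\qquad r=|s|/|s+2\lambda| .
\]
Hence $\rho(h(X(s)))\le r$, and $\rho(X(s))\le2r/(1-r^2)=|s|\beta(s)$. This
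proves~\eqref{eq:real} for $s\neq0$, and continuity gives it at $s=0$.

Next let $E_\vartheta=\frac\eta2(e^{-\mathrm i\vartheta}\Delta
+e^{\mathrm i\vartheta}\bar\Delta)$, which is real and local with
$|E_\vartheta|\le\eta$. The trigonometric polynomial $\tr(G(s)E_\vartheta)^k$ is
bounded by $mN\beta(s)^k$. So is its coefficient of $e^{-\mathrm ik\vartheta}$,
which equals $(\eta/2)^k\tr(G(s)\Delta)^k$. This gives~\eqref{eq:complex}.
\end{proof}

\subsection{Products around closed chains}

We need two known facts. Part (b) is Rump's cycle bound~\cite{Rump1,Rump2}, with a
slightly weaker constant. Proofs are included in the Appendix.

\begin{lemma}\label{lem:cycle}
Let $\mathcal I$ be a finite set.
\begin{enumerate}
\item[(a)] If $\alpha:\mathcal I\times\mathcal I\to[-\infty,\infty)$ has
nonpositive sum along every closed walk, there is a real function $\phi$ with
$\alpha(i,j)\le\phi(i)-\phi(j)$ for all $i,j$.
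\item[(b)] Let $H$ be a complex matrix indexed by $\mathcal I$. Suppose that
$\rho(\mathcal DH)\le\mu$ for all complex diagonal $\mathcal D$ with
$|\mathcal D|\le1$. Then
$|H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ki_1}|\le(6\mu)^k$ for every closed walk.
\end{enumerate}
\end{lemma}

A \emph{closed chain} is a sequence of coordinate pairs
$(a_1,b_1),\dots,(a_k,b_k)$ with $d(b_i,a_{i+1})\le1$, where $a_{k+1}=a_1$.

\begin{lemma}\label{lem:chain}
For every closed chain and every $s$ with $\re s>-\lambda$,
\[
 \prod_{i=1}^k|G(s)_{a_ib_i}|\le\big(12\beta(s)/\eta\big)^k .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of pairs $(b,a)$ with $d(b,a)\le1$. Define matrices
$U,Y$ by $U_{b,(b,a)}=Y_{(b,a),a}=1$, with all other entries zero, and put
$H=YG(s)U$. Then $H_{(b,a),(b',a')}=G(s)_{ab'}$.

For diagonal $\mathcal D$, the matrix $\Delta=U\mathcal DY$ is local,
$|\Delta|=|\mathcal D|$, and $\rho(\mathcal DH)=\rho(G(s)\Delta)$. By
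\eqref{eq:complex}, Lemma~\ref{lem:cycle}(b) holds with $\mu=2\beta(s)/\eta$.
Apply it to the closed walk through the pairs $(b_{i-1},a_i)$.
\end{proof}

\subsection{Spatial decay}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
Choose $s_0\ge2$, depending only on $m,\kappa,J$, so that
$\|sB+K\|\le|s|^2/4$ for $|s|\ge s_0$. In the series
$G(s)=s^{-2}\sum_{j\ge0}(-(sB+K)/s^2)^j$, the $(a,b)$ entry of the $j$-th term
vanishes for $j<d(a,b)$. Therefore
\begin{equation}\label{eq:far}
 |G(s)_{ab}|\le e^{-d(a,b)}\quad(|s|\ge s_0),\qquad
 |G(s_0)_{aa}|\ge\tfrac12s_0^{-2}.
\end{equation}
Put $s_\omega=-\lambda/2+\mathrm i\omega$ and $\Gamma=12(s_0+2)/(\lambda^2\eta)$.
Use Lemma~\ref{lem:chain} for $|\omega|<s_0$ and~\eqref{eq:far} otherwise. For
every closed chain and every real $\omega$, this gives
\begin{equation}\label{eq:line}
 \sum_i\log|G(s_\omega)_{a_ib_i}|
 \le k\log\Gamma-\mathbf 1_{\{|\omega|\ge s_0\}}\sum_i d(a_i,b_i).
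\end{equation}

For $t\ge0$, let $\nu_t$ be the Cauchy probability measure with scale
$t+\lambda/2$. It is the harmonic measure of the line $\re s=-\lambda/2$ seen from
$t$. Each entry of $G$ is bounded and analytic on $\re s\ge-\lambda/2$, so the
Poisson--Jensen inequality yields
\begin{equation}\label{eq:PJ}
 \log|G(t)_{ab}|\le\int\log|G(s_\omega)_{ab}|\,\nu_t(d\omega).
\end{equation}
Let $L_{ab}\in[-\infty,\infty)$ be the right side for $t=0$. We have
\[
 \nu_0(|\omega|\ge s_0)=\frac2\pi\arctan\frac{\lambda}{2s_0}
 \ge\frac{\lambda}{4s_0}=:\theta .
\]
Integrating~\eqref{eq:line} shows that, on every closed chain,
\begin{equation}\label{eq:closed}
 \sum_i\big(L_{a_ib_i}+\theta d(a_i,b_i)-\log\Gamma\big)\le0 .
\end{equation}

For vehicles $x,y$, let $\alpha(x,y)$ be the maximum of
$L_{ab}+\theta d(a,b)-\log\Gamma$ over coordinates $a$ of $x$ and coordinates $b$
of vehicles in $\Ball(y,1)$. Along a closed walk of vehicles, the maximizing pairs
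form a closed chain. By~\eqref{eq:closed} and Lemma~\ref{lem:cycle}(a), there is
$\phi$ with $\alpha(x,y)\le\phi(x)-\phi(y)$. Since $\log|G(0)_{ab}|\le L_{ab}$,
this proves~\eqref{eq:gauge}.

For~\eqref{eq:lip} we bound $L_{aa}$ from below. By~\eqref{eq:line} with $k=1$,
the function $v(\omega)=\log\Gamma-\log|G(s_\omega)_{aa}|$ is nonnegative. By
\eqref{eq:far} and~\eqref{eq:PJ},
$\int v\,d\nu_{s_0}\le\log\Gamma+\log(2s_0^2)$. Moreover
$d\nu_0/d\nu_{s_0}\le(2s_0+1)/\lambda$. Hence
\[
 \log\Gamma-L_{aa}=\int v\,d\nu_0\le\frac C\lambda\log\Gamma .
\]
If $x,y$ are neighbors and $a$ is a coordinate of $x$, then
$\phi(x)-\phi(y)\ge\alpha(x,y)\ge L_{aa}-\log\Gamma$. Exchanging $x$ and $y$
completes the proof.
\end{proof}

%======================================================================
\section{Mistuning-based control design}\label{sec:design}

\subsection{Arbitrary relative measurements}

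\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(a) Use the inner product $\langle p,p'\rangle_w=\sum_xw_x\,p_x^*p_x'$. For the
law~\eqref{eq:law},
\[
 \langle p,Kp\rangle_w=k_0\sum_ew_e|(Rp)_e|^2\ge k_0\Lambda\|p\|_w^2 .
\]
A local matrix has at most $D_s(J+1)$ nonzero entries in each row and column. If
$|E|\le\eta$, the weighted operator norm of $E$ is thus at most
$D_s(J+1)\eta e^{\eps/2}\le b_0/2$.

Let $(s^2I+s(b_0I+E)+K)p=0$ with $\|p\|_w=1$. Taking the inner product with $p$
gives $s^2+(b_0+\delta)s+\mu=0$, where $\mu\ge k_0\Lambda$ and $|\delta|\le b_0/2$.
In particular $s\ne0$. Dividing by $s$ and taking real parts,
\[
 -\re s\,\big(1+\mu/|s|^2\big)\ge b_0/2 .
\]
Since $\mu\le|s|^2+\frac32b_0|s|$, either $|s|^2\ge\mu/2$ or $|s|\ge\mu/(3b_0)$.
In both cases $\mu/|s|^2\le2+9b_0^2/\mu$. Therefore
$-\re s\ge b_0\mu/(6\mu+18b_0^2)$, and this expression increases with $\mu$.

(b) Take $\phi$ from Theorem~\ref{thm:gauge} and put $w=e^{-2\phi}$. By
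\eqref{eq:lip}, this is an $\eps$-weight for the stated $\eps$. For any $p$ we
have $(p,0)=G(0)K(p,0)$, and we expand the right side by~\eqref{eq:relative}. In
the term that belongs to a vehicle $y$ and a link $e\ni y$, apply~\eqref{eq:gauge}
with the real endpoint of $e$ at which $\phi$ is largest. The result is
\[
 \sqrt{w_x}\,|p_x|\le C\Gamma\sum_ye^{-\theta d(x,y)}
 \sum_{e\ni y}\sqrt{w_e}\,|(Rp)_e| .
\]
The kernel $e^{-\theta d(x,y)}$ has row and column sums at most $\Sigma(\theta)$.
By the Schur test,
\[
 \sum_xw_x|p_x|^2\le C\,\Gamma^2\,\Sigma(\theta)^2\sum_ew_e|(Rp)_e|^2 .
\]
This is (b). The last assertion of the theorem follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
By~\eqref{eq:real} with $E=\eta I$ and $s=0$, every eigenvalue of $K$ has modulus
at least $\lambda\eta$. Choose a unit vector $p$ with $\|Rp\|^2=\Lambda(0)$. If
$K$ is symmetric, then $\lambda\eta\le\|K(p,0)\|\le C\|Rp\|$. In the second case
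$K$ is also positive semidefinite, so $\lambda\eta\le p^TKp\le\kappa\Lambda(0)$.
\end{proof}

\subsection{Locally rigid formations}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Constants may now depend on the family, but not on its member. The implication
(iii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(ii). By Theorem~\ref{thm:universal} there are $\eps$ and
$\Lambda>0$ such that every member has an $\eps$-weight $w$ for which the quotient
in~\eqref{eq:Lambda} is at least $\Lambda$. Let $o$ maximize $w$, and normalize
$w_o=1$. Fix $\vartheta\in(0,1]$ with $4J\vartheta^2\le\Lambda/2$. Given
$\tau\in\mathcal T$, put $\chi_x=e^{-\vartheta d(x,o)}$ and $p_x=\chi_x\tau(q_x)$.

On an edge, $(Rp)_e=(\chi_x-\chi_y)P_e\tau(q_x)$, so that
$|(Rp)_e|\le2\vartheta|p_x|$. The edges thus contribute at most
$\frac\Lambda2\sum_xw_x|p_x|^2$ to the numerator of~\eqref{eq:Lambda}. The
reference links must supply the rest:
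\[
 \sum_x\chi_x^2\sum_{\text{reference links }e\ni x}|P_e\tau(q_x)|^2
 \ \ge\ \frac\Lambda2\sum_xw_x|p_x|^2\ \ge\ c_1\|\tau\|_o^2 .
\]
The last step uses (R1) and the bound $w_x\chi_x^2\ge e^{-(\eps+2)r_0}$ on
$\Ball(o,r_0)$. By~\eqref{eq:affine}, the terms on the left with $d(x,o)>r_2$ sum
to at most $Ce^{-\vartheta r_2/2}\Sigma(\vartheta)\|\tau\|_o^2$. Choose $r_2$ so
large that this coefficient and $1/r_2$ are both at most $c_1/2$. Then
\eqref{eq:pin} holds.

(ii)$\Rightarrow$(iii). Fix $p$, and take $\tau_x$ and $\sigma_x$ from (R2). For
neighbors $x,y$, both $\tau_x$ and $\tau_y$ approximate $p$ on $\Ball(x,r_0)$. So
(R1) gives $\|\tau_x-\tau_y\|_x\le C_0^2(\sigma_x+\sigma_y)$. Let $\gamma_x$ be a
shortest path from $o$ to $x$. Telescoping along it and using~\eqref{eq:affine},
\begin{equation}\label{eq:tele}
 |p_x-\tau_o(q_x)|\le C\sum_{y\in\gamma_x}(1+d(x,y))\,\sigma_y .
\end{equation}
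On a reference link at $x$ we have $|P_ep_x|\le\sigma_x$. Together with
\eqref{eq:pin} and~\eqref{eq:tele}, this gives
$\|\tau_o\|_o\le C\sum_{y\in\Ball(o,r_2)}\sigma_y$.

Let $w_x=e^{-\eps d(x,o)}$ with $\eps\le1$, and $Q=\sum_yw_y\sigma_y^2$. Then
$\|\tau_o\|_o^2\le CQ$ and $Q\le C\sum_ew_e|(Rp)_e|^2$, with $C$ independent of
$\eps$. Put $g(r)=(1+r)e^{-\eps r/2}$. Since $w_x=w_ye^{-\eps d(x,y)}$ for
$y\in\gamma_x$,
\[
 \sqrt{w_x}\,|p_x|\le g(d(x,o))\,\|\tau_o\|_o
 +C\sum_{y\in\gamma_x}g(d(x,y))\sqrt{w_y}\,\sigma_y .
\]
We have $g(r)\le C\eps^{-1}e^{-\eps r/4}$. The first term therefore has squared
$\ell^2$ norm at most $C\eps^{-2}\Sigma(\eps/4)Q$. The kernel in the second term
has row sums at most $C\eps^{-2}$ and column sums at most
$C\eps^{-1}\Sigma(\eps/4)$. The Schur test gives
$\sum_xw_x|p_x|^2\le C\eps^{-3}\Sigma(\eps/4)Q$, which is the stated bound on
$\Lambda(\eps)$. The proof of Theorem~\ref{thm:universal}(a), applied to this
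weight, gives (iii).
\end{proof}

%======================================================================
\section{Disturbance propagation}\label{sec:dist}

A rotation or dilation of one layer displaces a vehicle $\ell$ layers away by an
amount of order $\ell$. An error in a velocity gain can convert that motion into a
new rotation or dilation. We show that repeating this $k$ times produces a Taylor
coefficient that is too large for a transfer function of moderate norm.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Constants now depend on $m,\kappa,J,W,\lambda,\eta$, and $n$ is large. Layers have
bounded size, so $n$ is comparable to $N$ and $\Sigma(\theta)\le C$. Take $\phi$
and $\theta$ from Theorem~\ref{thm:gauge}. Write $G=G(0)$, and let $G_E(s)$ be the
transfer matrix with $B+E$ in place of $B$. Call $E$ \emph{admissible} if it is as
in the theorem. Put
\[
 k=\lfloor(\theta n/100)^{1/3}\rfloor,\qquad \ell=\lfloor n/(4k+8)\rfloor .
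\]
Then $\ell\to\infty$, $\theta\ell\ge5k^2$ and $n/k\le C\ell$. Suppose that the
$H_\infty$ norm is at most $e^k$ for all admissible $E$. We derive a contradiction.

\smallskip\noindent
\emph{Step 1: Taylor coefficients are small.} By~\eqref{eq:gauge} and the Schur
test, $\|e^{-\phi}Ge^{\phi}\|\le C$. By~\eqref{eq:lip},
$\|e^{-\phi}(s^2I+s(B+E))e^{\phi}\|\le C|s|$ for $|s|\le1$. Hence the series
\begin{equation}\label{eq:neumann}
 G_E(s)=G\sum_{j\ge0}\big(-(s^2I+s(B+E))G\big)^j
\end{equation}
converges on a disc $|s|\le r$, with $r>0$ independent of $n$. The oscillation of
$\phi$ is at most $Cn$, so the entries of $G_E$ are at most $e^{Cn}$ on this disc.

Let $a$ be a position coordinate, $b$ any coordinate, and $g(s)=G_E(s)_{ab}$. By
hypothesis $|g|\le e^k$ on $\re s\ge0$. In the left half-disc, the harmonic measure
of the semicircle seen from $s$ is at most $C|s|$. The two-constants theorem gives
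$|g(s)|\le e^{k+Cn|s|}$ on the disc. Cauchy's estimate on the circle $|s|=k/n$ now
bounds the coefficient $g_k(E)$ of $s^k$:
\begin{equation}\label{eq:upper}
 |g_k(E)|\le(C\ell)^k .
\end{equation}

\smallskip\noindent
\emph{Step 2: influence is large away from the references and small toward them.}
Let $x\in V_i$ and $y\in V_j$, with $j\ge\ell$ and $i\ge j+\ell$. Choose an
infinitesimal rotation (for distances) or a dilation (for bearings) $\tau$ with
$\tau(q_y)=0$, $\|\nabla\tau\|=1$ and $|\tau(q_x)|=|q_x-q_y|\ge c\ell$. Let $p$
agree with $\tau$ on the layers beyond $V_j$ and vanish elsewhere.

Then $Rp$ is bounded and is supported on edges between $V_j$ and $V_{j+1}$. So
$K(p,0)$ is bounded and is supported on these two layers. Since $(p,0)=GK(p,0)$,
there are a position coordinate $a$ of $x$ and a coordinate $b$ in
$V_j\cup V_{j+1}$ with
\begin{equation}\label{eq:lever}
 |G_{ab}|\ge c\ell\ge1 .
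\end{equation}
The vehicle of $b$ is within distance $W+1$ of $y$. So~\eqref{eq:lever},
\eqref{eq:gauge} and~\eqref{eq:lip} give $\phi(y)\le\phi(x)+C$. Applying
\eqref{eq:gauge} in the opposite direction,
\begin{equation}\label{eq:back}
 |G_{a'b'}|\le Ce^{-\theta\ell}
 \quad\text{for all coordinates $a'$ of $y$ and $b'$ of $x$.}
\end{equation}

\smallskip\noindent
\emph{Step 3: many large products.} For $1\le i\le k$, let $I_i$ be the set of even
integers in $[\,4(k+1-i)\ell,\ (4(k+1-i)+2)\ell\,]$. Fix $x_0\in V_n$ and
$j_{k+1}=\ell$. Take $(j_1,\dots,j_k)\in I_1\times\dots\times I_k$. For
$i=0,\dots,k$ in turn, apply~\eqref{eq:lever} to the vehicle $x_i$ and the layer
$j_{i+1}$. This gives a position coordinate $a_i$ of $x_i$ and a coordinate
$b_{i+1}$, whose vehicle we call $x_{i+1}$.

For $1\le i\le k$, both $a_i$ and $b_i$ belong to $x_i$, so $E_{b_ia_i}$ is a free
entry of an admissible $E$. The layer of $x_i$ determines the even number $j_i$.
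Different tuples therefore give different monomials $\prod_{i=1}^kE_{b_ia_i}$. The
pair $(a_0,b_{k+1})$ takes a bounded number of values, so at least $c\ell^k$ tuples
share one value. Use that value as $(a,b)$ in Step~1.

By~\eqref{eq:neumann}, $g_k(E)$ is a polynomial of degree at most $k$ in the
entries of $E$. Its part of degree $k$ is $(-1)^k\big(G(EG)^k\big)_{ab}$. Up to
sign, the coefficient of $\prod_iE_{b_ia_i}$ is
\[
 \sum_{\pi}G_{a_0b_{\pi(1)}}G_{a_{\pi(1)}b_{\pi(2)}}\cdots G_{a_{\pi(k)}b_{k+1}},
\]
where $\pi$ runs over the permutations of $\{1,\dots,k\}$. The term of the identity
has modulus at least $(c\ell)^{k+1}$. Any other permutation has an index with
$\pi(i)>\pi(i+1)$, and the corresponding factor satisfies~\eqref{eq:back}. Its
other $k$ factors are at most $e^k$ each, by our hypothesis with $E=0$. All these
terms together contribute at most
$k!\,e^{k^2}Ce^{-\theta\ell}\le Ce^{-3k^2}$. Each selected coefficient thus has
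modulus at least $(c\ell)^k$.

\smallskip\noindent
\emph{Step 4: random signs.} Let the free entries of $E$ be independent and equal
to $\pm\eta$ with equal probability. A product of $k$ distinct entries is
orthogonal to every other monomial of degree at most $k$. By Bessel's inequality,
\[
 \mathbb E\,g_k(E)^2\ge c\ell^k\,\eta^{2k}(c\ell)^{2k}.
\]
So $|g_k(E)|\ge(c\ell^{3/2})^k$ for some admissible $E$. This
contradicts~\eqref{eq:upper} once $\ell$ is large.
\end{proof}

%======================================================================
\section{Discussion}\label{sec:disc}

\subsection{The role of the sensors}

In~\cite{HBM} the spatial dimension has no effect on the results, because full
relative positions are measured. Theorems~\ref{thm:rigid} and~\ref{thm:price} show
what changes when the sensors cannot detect rotations or dilations.

For comparison with Theorem~\ref{thm:price}, take a path with $D_s=1$, position
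sensing, one reference link at an end vehicle $o$, and $w_x=e^{-\eps d(x,o)}$. Let
the damping gains $b_x>0$ satisfy $b_x^2\ge4k_0$. On the imaginary axis we then
have $|s^2+b_xs+K_{xx}|\ge K_{xx}$. Expanding about the diagonal gives
\[
 |G(\mathrm i\omega)_{xy}|\le G(0)_{xy}\le\frac1{k_0(1-e^{-\eps})} .
\]
The $H_\infty$ norm is therefore $O(N)$ for all such damping gains. So the growth
in Theorem~\ref{thm:price} is not a consequence of asymmetry alone. It comes from
the lever arm in~\eqref{eq:lever}.

\subsection{Scope of the results}

Definition~\ref{def:robust} allows errors in local entries of $B$ that are
nominally zero, including entries that couple controller states. The impossibility
statements say nothing about designs that rely on such entries being exactly zero.
They also do not cover nonlinear or time-varying controllers. For distance and
bearing sensing, the margin is that of the linearization, and we do not estimate
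the region of attraction.

The amount of mistuning in Theorem~\ref{thm:universal}(b) is independent of $N$,
but it need not be small. We have shown that it can be made arbitrarily small only
for locally rigid families. We do not claim that the powers of $\lambda$, $\eta$
and $\eps$ in our bounds, or the exponent $1/3$ in Theorem~\ref{thm:price}, are
optimal.

%======================================================================
\section{Conclusion}

A linear local controller whose margin survives small errors in its velocity gains
carries an exponential weight, in which its static response decays with distance.
On graphs of subexponential growth, this weight defines a static mistuned law.
Within the class of controllers of bounded order and gain, mistuning therefore
achieves a robust size-independent margin whenever anything does. For locally rigid
formations on such graphs, the deciding property is that the references pin the
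trivial motions within a bounded region. In distance- and bearing-based platoons of
bounded width led from one end, the margin comes with superpolynomial worst-case
amplification.

Theorem~\ref{thm:gauge} needs no growth assumption, but our passage from it to a
weighted energy inequality does. Whether static mistuning is universal on all
graphs of bounded degree remains open. It is also open whether wide distance-based
formations can combine a robust size-independent margin with polynomial
amplification.

%======================================================================
\appendix

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
(a) Let $\phi(i)$ be the largest sum of $\alpha$ along a walk that starts at $i$,
where the empty walk has sum zero. Deleting a closed subwalk does not decrease the
sum, so $\phi$ is finite. Adding a first step gives
$\alpha(i,j)+\phi(j)\le\phi(i)$.

(b) Let $\nu$ be the largest geometric mean of $|H_{ij}|$ around a simple cycle.
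Every closed walk splits into simple cycles, so it suffices to prove $\nu\le6\mu$.
We may assume $\nu>0$ and rescale to $\nu=1$. Apply (a) to
$\alpha=\log|H_{ij}|$, and replace $H_{ij}$ by $e^{-\phi(i)}H_{ij}e^{\phi(j)}$.
This changes neither $\rho(\mathcal DH)$ nor any cycle product. All entries now
have modulus at most $1$. Those on a maximizing cycle, which we label
$1\to2\to\dots\to k\to1$, have modulus exactly $1$.

Define a vector $\xi$ supported on this cycle, with $|\xi_j|=4^{-j}$. Choose the
phases in order, so that $H_{j,j+1}\xi_{j+1}$ has the same argument as
$\sum_{i\le j}H_{ji}\xi_i$. For $j<k$,
\[
 |(H\xi)_j|\ge4^{-j-1}-\sum_{i\ge j+2}4^{-i}=|\xi_j|/6 .
\]
Also $|(H\xi)_k|\ge\frac14-\sum_{i\ge2}4^{-i}=\frac16\ge|\xi_k|/6$. Put
$\mathcal D_{jj}=\xi_j/(6(H\xi)_j)$ on the cycle and $\mathcal D_{jj}=0$ elsewhere.
Then $|\mathcal D|\le1$ and $\mathcal DH\xi=\xi/6$, so $\mu\ge1/6$.
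\end{proof}

\end{document}
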